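# STRONG ROTUNDITY AND THE LIMITS OF MOMENT RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein and Lewis showed that minimizing a strongly rotund function under moment constraints recovers, in norm, every point at which the function is finite. Two converses are proved. First, in a Banach space with a total sequence of functionals, consider any rule that turns finitely many moments, known within tolerances, into an estimate. The points that the rule recovers from every determining sequence of such measurements all lie in the domain of one strongly rotund function. The rule need not be variational, continuous, or measurable. Second, in a separable, weakly sequentially complete space, a Borel (or analytic) class of unknowns either lies in the domain of a strongly rotund function, or there is a single total moment sequence from which no rule recovers the class, even with exact data. This dichotomy fails in every other separable Banach space. In $L_1[0,1]$ the function may be taken to be the entropy of a prior. Thus, when recovery is required from every total moment sequence, best entropy estimation recovers each Borel class of densities that can be recovered at all.

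**Key words.** strongly rotund, moment problem, maximum entropy method, weak compactness, regularizability

**AMS subject classifications.** primary 46B20, 90C48; secondary 03E15, 47A52

## 1. Introduction.

Suppose that an unknown element $\bar x$ of a real Banach space $X$ is observed through its moments $\langle a_i,\bar x\rangle$, where the sequence $(a_i)$ in $X^*$ is *total*, meaning that it separates the points of $X$. We may estimate $\bar x$ by solving

$$(P_n)\qquad \inf\{f(x)\mid \langle a_i,x\rangle=\langle a_i,\bar x\rangle,\ i=1,\dots,n\}.$$

Borwein and Lewis [3] call a proper convex function $f$ *strongly rotund* if it is strictly convex on its domain, has weakly compact level sets, and has the Kadec property (weak convergence $x_n\to x$ and $f(x_n)\to f(x)<+\infty$ together imply norm convergence). For such $f$ they prove that the solutions of $(P_n)$ converge to $\bar x$ in norm whenever $f(\bar x)<+\infty$, whatever the total sequence. Our question is whether anything can do better. Is there a class of unknowns that some procedure recovers with the same generality, but on which no strongly rotund function is finite?

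The question is suggested by §4 of [3]. There it is shown that no strongly rotund function on $L_1[0,1]$ is finite at every density, and this is presented as a limitation of the technique. It leaves open what might be achieved by other objective functions, or by procedures that minimize nothing. The related work [2], [4], [14], [17] mainly concerns sufficient conditions for convergence.

We answer the question negatively in two settings. In §3 the moments are known within tolerances, and one method must cope with every sequence of measurements that determines the unknown. Theorem 3.4 shows, in any space with a total sequence, that *every* such method is dominated by the minimization of some strongly rotund function. This holds even if the competing method is randomized, or converges only weakly or in measure.

In §4 the competitor has two further advantages: the data are exact, and a different method may be designed for each moment sequence. We assume there that $X$ is separable and weakly sequentially complete, as $L_1[0,1]$ is, and that the class is analytic, as every Borel set is. Theorem 4.7 shows that either one strongly rotund function recovers the class from all total sequences, or one total sequence defeats all methods. In §5 we specialize to densities and examine the need for these hypotheses. Both theorems concern the worst case over moment functions. A particular system may allow more: Fejér means, for instance, recover every integrable function from its Fourier coefficients.

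The closest earlier results belong to the theory of ill-posed problems, surveyed in [10]. Vinokurov, Petunin, and Plichko [16] showed that the inverse of an injective operator on a separable Banach space is regularizable exactly when the range of the adjoint is norming. Total nonnorming subspaces of $X^*$ exist exactly when $X$ has infinite codimension in $X^{**}$ (Davis and Lindenstrauss [7]), and Saint-Raymond [12] determined the Borel class of the inverse. So the existence of a bad moment sequence for the *whole* of $L_1$ is essentially known. What is new here, to our knowledge, is the determination of which *classes* of unknowns can be recovered, with no linear or convex structure assumed, and the conclusion that strongly rotund minimization attains all of them.

## 2. Domains of strongly rotund functions.

We call a subset of $X$ *tame* if it is covered by countably many weakly compact sets. We use the following results of [3].

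(A) If $f$ is strongly rotund, and $C_1\supset C_2\supset\cdots$ are closed convex sets with intersection $\{\bar x\}\subset\operatorname{dom}f$, then the minimizers of $f$ on $C_n$ converge in norm to $\bar x$ (Theorem 2.9(ii) and the example following it).

(B) The range of any bounded linear map from a reflexive Banach space into $X$ is the domain of a strongly rotund function (Corollary 4.3 and Theorem 4.4).

(C) If $(S,\mu)$ is a complete finite measure space and $\phi:\mathbb R\to\mathbb R$ is convex, with conjugate $\phi^*$ everywhere finite and differentiable, then $I_\phi(x):=\int\phi(x(s))\,d\mu(s)$ is strongly rotund on $L_1(S,\mu)$ (Theorem 3.8).

For standard Banach space theory we refer to [8].

LEMMA 2.1. *A set is tame if and only if it lies in the domain of a strongly rotund function.*

*Proof.* Such a domain is a countable union of level sets, so it is tame. Conversely, let $K_1,K_2,\dots$ be weakly compact. If $\lambda_m>0$ tends to zero fast enough, then $\{0\}\cup\bigcup_m\lambda_mK_m$ is weakly compact. By [6], every weakly compact set lies in the range of a bounded linear map from a reflexive space. This range contains each $K_m$, and (B) applies. □

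In $L_1$ we can use the Bayesian entropies of [5] (see also [3, §3]). The *entropy of a prior* probability measure $\rho$ on $\mathbb R$ is the closed convex function $\phi$ given by

$$\phi^*(v)=\log\int e^{uv}\,d\rho(u).$$

LEMMA 2.2. *Let $(S,\mu)$ be a complete finite measure space and $D\subset L_1(S,\mu)$ be tame. There is a prior whose entropy $\phi$ makes $I_\phi$ strongly rotund and finite on $D$.*

*Proof.* Cover $D$ by weakly compact sets $K_m$. These are uniformly integrable, so there are $t_j\ge j$ with $\int(|x|-t_j)_+\,d\mu\le2^{-j}$ for all $x\in K_1\cup\dots\cup K_j$. The function $\Phi(u):=\sum_j(|u|-t_j-1)_+$ is finite, and $\Phi(u)/|u|\to+\infty$ as $|u|\to\infty$.

Let $d\rho=e^{-\Phi(u)-c}\,du$, where $c$ normalizes $\rho$. Then $\phi^*$ is everywhere finite and differentiable. Integrating over $[u-1,u+1]$ only gives $\phi^*(v)\ge uv-\Phi(|u|+1)-c$, whence

$$\phi(u)\le c+\sum_j(|u|-t_j)_+.$$

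Thus $\phi$ is finite, $I_\phi$ is finite on each $K_m$, and (C) applies. □

LEMMA 2.3. *If a closed, bounded, convex set $C$ is not weakly compact, then its tame subsets are meager in $C$. In particular, $C$ is not tame.*

*Proof.* A weakly compact set containing a relative neighborhood of some $x\in C$ would contain $x+\lambda(C-x)$ for small $\lambda>0$, and $C$ would then be weakly compact. So weakly compact sets meet $C$ in nowhere dense sets. The last claim is Baire's theorem. □

## 3. Measurements with tolerances.

In this section $X$ is a Banach space whose dual contains a total sequence $(e_j)$. Estimates take values in an arbitrary metric space $(\Omega,d)$ containing $X$ as a subset. No relation between $d$ and the norm is assumed.

This covers convergence in norm and, in $L_1$, convergence in measure. It covers weak convergence, which implies convergence in the metric $\sum_j2^{-j}\min\{1,|\langle e_j,x-y\rangle|\}$. It also covers randomized estimates: take for $\Omega$ a space of $X$-valued random variables, with convergence in probability.

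A *measurement* is a pair $(a,F)$, where $a\in X^*$ and $F$ is a compact interval. It *holds* at $\xi\in X^{**}$ if $\langle a,\xi\rangle\in F$, and *holds strictly* if $\langle a,\xi\rangle\in\operatorname{int}F$. An infinite sequence of measurements *determines* $\bar x\in X$ if all of them hold strictly at $\bar x$, and there is no other point of $X$ at which they all hold.

A *record* is a finite sequence of measurements, and a *method* is any map $M$ from records to $\Omega$. The method *recovers* $\bar x$ if, for every sequence determining $\bar x$, its values on the initial segments converge to $\bar x$. We write $R(M)$ for the set of points it recovers.

For strongly rotund $f$, let $M_f(h)$ minimize $f$ subject to the measurements in the record $h$ (put $M_f(h):=0$ if no point of $\operatorname{dom}f$ is feasible). By (A), $M_f$ recovers all of $\operatorname{dom}f$ in norm.

For a record $h$, let $V(h)$ be the set of points of $X^{**}$ at which all its measurements hold strictly. This set is convex and weak* open, and it is a countable union of weak* compact sets.

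Define $T:X^{**}\to\mathbb R^{\mathbb N}$ by $T\xi:=(\langle e_j,\xi\rangle)_j$. Let $Q$ be the countable set of measurements $(a,F)$ in which $a$ is a rational combination of the $e_j$ and $F$ has rational endpoints. If $\Delta$ is the convex hull of a finite subset of $X^{**}$ and $y\in X$, then

$$\text{if each member of $Q$ that holds strictly on $\Delta$ holds at $y$, then } Ty\in T\Delta.\tag{3.1}$$

Indeed, if $Ty\notin T\Delta$, then a finite combination of coordinates strictly separates the two, and its coefficients may be made rational.

LEMMA 3.2. *Let $\Delta$ be the convex hull of a finite subset of $X^{**}$, with $\Delta\cap X=\{z\}$. Then $z$ is determined by a sequence of measurements that hold strictly on $\Delta$.*

*Proof.* Take first all members of $Q$ that hold strictly on $\Delta$. By (3.1), their common solutions in $X$ lie in $E:=X\cap T^{-1}(\operatorname{span}T\Delta)$, which is finite-dimensional because $T$ is injective on $X$. Each point of $E\setminus\{z\}$ lies outside $\Delta$, so some measurement holding strictly on $\Delta$ fails throughout a neighborhood of that point. Countably many such neighborhoods cover $E\setminus\{z\}$, and we add the corresponding measurements. □

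The next lemma is the main step. A method that recovers the points $z_k$ can be led toward them again and again while the true unknown is elsewhere.

LEMMA 3.3. *Let $(z_k)$ be a sequence in $R(M)$ that has at most one cluster point in $\Omega$ and has a weak\* cluster point $\eta\in X^{**}\setminus X$. Then $R(M)$ is covered by countably many weak\* compact subsets of*

$$H_\eta:=\{x-t\eta\mid x\in X,\ t\ge0\}.$$

*Proof.* At most one $x\in X$ has $Tx=T\eta$. After adding to $(e_j)$ a functional separating this $x$ from $\eta$, we may assume that $T$ is injective on $X+\mathbb R\eta$.

Fix a record $h$ and an index $k$ with $\eta,z_k\in V(h)$. Call a record $h'$ a *$k$-extension* of $h$ if it properly extends $h$, $\eta\in V(h')$, and $d(M(h'),z_k)<1/k$. Let $U$ be the union of the sets $V(h')$ over all $k$-extensions $h'$.

We claim that $V(h)\setminus U\subset H_\eta$. Suppose $\xi\in V(h)\setminus H_\eta$. Then $\Delta:=\operatorname{conv}\{z_k,\xi,\eta\}$ meets $X$ only in $z_k$. The record $h$, followed by the measurements of Lemma 3.2, determines $z_k$. Since $M$ recovers $z_k$, some initial segment $h'$ of this sequence is a $k$-extension of $h$. Also $\xi\in V(h')$, which proves the claim.

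Write $V(h)=\bigcup_rL_r$ with each $L_r$ weak* compact. Then $K_r:=L_r\setminus U$ is a weak* compact subset of $H_\eta$. Since open subsets of $\mathbb R^{\mathbb N}$ are $F_\sigma$, the set $L_r\setminus T^{-1}(TK_r)$ is weak* $\sigma$-compact. It lies in $U$, so countably many of the sets $V(h')$ cover it. It also contains $(X\cap L_r)\setminus K_r$, since $T$ is injective on $X+\mathbb R\eta$. We have thus selected, for the pair $(h,k)$, countably many $k$-extensions $h'$ and countably many compact sets $K_r\subset H_\eta$, such that the sets $V(h')$ and $K_r$ together cover $X\cap V(h)$.

Let $\mathcal T$ be the smallest set of records that contains the empty record and is closed under two operations: appending a member of $Q$ that holds strictly at $\eta$, and passing to a selected $k$-extension, for any $k$. Then $\mathcal T$ is countable. So is the family $\mathcal K$ of compact sets selected for pairs $(h,k)$ with $h\in\mathcal T$.

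Suppose that $\bar x\in R(M)$ lies in no member of $\mathcal K$. Enumerate $Q$. Starting from the empty record $h_0$, we construct $h_m\in\mathcal T$ with $\bar x,\eta\in V(h_m)$. Given $h_{m-1}$, append the $m$th member of $Q$ if it holds strictly at both $\bar x$ and $\eta$, and otherwise append nothing. Call the result $h$. Since $V(h)$ is a neighborhood of $\eta$, it contains $z_{k_m}$ for some $k_m\ge m$. Let $h_m$ be a selected $k_m$-extension of $h$ with $\bar x\in V(h_m)$.

The records $h_m$ are initial segments of one infinite sequence. If all its measurements hold at $y\in X$, then $Ty\in T[\bar x,\eta]$ by (3.1). Hence $y\in[\bar x,\eta]\cap X=\{\bar x\}$. So the sequence determines $\bar x$, and $M(h_m)\to\bar x$. But $d(M(h_m),z_{k_m})<1/m$, so $\bar x$ is a cluster point of $(z_k)$ in $\Omega$. Therefore $\mathcal K$, with at most one singleton added, covers $R(M)$. □

THEOREM 3.4. *Let $X$ be a Banach space whose dual contains a total sequence. For every method $M$ there is a strongly rotund function $f$ such that $R(M)\subset\operatorname{dom}f$. Thus $M_f$ recovers in norm every point that $M$ recovers. If $X=L_1[0,1]$, we may take $f=I_\phi$, where $\phi$ is the entropy of a prior.*

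*Proof.* By Lemmas 2.1 and 2.2 it suffices to show that $R(M)$ is tame. Call $\eta\in X^{**}\setminus X$ *critical* if it arises from a sequence as in Lemma 3.3.

If a bounded set $A\subset R(M)$ is not relatively weakly compact, then its weak* closure contains a critical point. Indeed, by the Eberlein–Šmulian theorem $A$ contains a sequence with no weak cluster point in $X$. Some subsequence has at most one cluster point in $\Omega$, and any weak* cluster point of this subsequence is critical. In particular, $R(M)$ is tame if there are no critical points.

Otherwise, fix a critical $\eta$ and cover $R(M)$ by weak* compact sets $K_i\subset H_\eta$, $i=1,2,\dots$. If each $R(M)\cap K_i$ is relatively weakly compact, we are done. If not, some $K_i$ contains a critical point $\eta'$. Then $\eta'=x-t\eta$ with $x\in X$ and $t>0$, so $H_\eta\cap H_{\eta'}=X$. Apply Lemma 3.3 again to cover $R(M)$ by weak* compact sets $K_j'\subset H_{\eta'}$. The sets $K_i\cap K_j'$ cover $R(M)$ and are weak* compact subsets of $X$, hence weakly compact. □

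*Note.* The countable tree $\mathcal T$ is adapted from Scheepers's proof [13] of Telgársky's game characterization of $\sigma$-compact metric spaces [15]. Forcing a method to commit itself on finite data is the idea behind the locking sequences of Blum and Blum [1].

## 4. Exact moments.

In this section $X$ is separable and weakly sequentially complete, and $\Omega$ is as before. Until the theorem we fix a set $D\subset X$ that is not tame and is *analytic*, that is, a continuous image of a complete separable metric space. We shall find a family of points of $D$, indexed by a Cantor set, whose moments are locally constant although the points themselves vary very discontinuously. We write $\operatorname{cl}^*$ for weak* closure in $X^{**}$.

We first describe the index set. Fix a map $p:\{1,2,\dots\}\to\{0,1,\dots\}$ that satisfies $p(m)<m$ and takes every value infinitely often. Regarding $p(m)$ as the parent of $m$ gives a tree with root $0$. Let $\hat m:=\{m,p(m),p(p(m)),\dots,0\}$. A *branch* is an infinite set $\{m_0,m_1,\dots\}$ with $m_0=0$ and $p(m_{i+1})=m_i$.

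Let $\Gamma$ consist of all the sets $\hat m$ and all branches. Identifying $\kappa\in\Gamma$ with its indicator sequence $(\kappa_j)_{j\ge0}$ makes $\Gamma$ a closed subset of a countable power of $\{0,1\}$. Every point of $\Gamma$ is a limit of points $\hat m$ with $m\to\infty$.

For each $n\ge0$ the clopen sets

$$\Gamma_j^n:=\{\kappa\mid\kappa\cap\{0,\dots,n\}=\hat j\},\qquad j=0,\dots,n,$$

partition $\Gamma$. Let $\mathcal A_n$ be the finite algebra they generate. These algebras increase, and their union consists of all clopen sets. The coordinate functions $\kappa_0,\dots,\kappa_n$ form a basis for the $\mathcal A_n$-measurable functions.

LEMMA 4.1. *There are a sequence $(z_m)_{m\ge0}$ in $D$, a nonempty complete metric space $Z$, and a continuous map $\pi:Z\to D$ with the following properties.*

(i) *The sequence $(z_m)$ is equivalent to the unit vector basis of $\ell_1$ and has at most one cluster point in $\Omega$.*

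(ii) *Let $G$ be its closed span, $Y:=X/G$, and $q:X^{**}\to Y^{**}$ the second adjoint of the quotient map. If $O\subset Z$ is nonempty and open and $\pi(O)$ is bounded, then $q(\operatorname{cl}^*\pi(O))$ is not norm separable.*

*Proof.* Some bounded sequence in $D$ has no weakly convergent subsequence, and hence no weakly Cauchy subsequence. By Rosenthal's theorem [11], any such sequence has a subsequence equivalent to the basis of $\ell_1$. Pass to a further subsequence with at most one cluster point in $\Omega$.

Let $G_1$ and $G_2$ be the closed spans of its odd and even terms, with corresponding maps $q_1,q_2$. The sum $G_1+G_2$ is closed and direct, so $X\to X/G_1\times X/G_2$ is an isomorphic embedding. Hence so is its second adjoint $(q_1,q_2)$.

Call a bounded set $A\subset X$ *$i$-thin* if $q_i(\operatorname{cl}^*A)$ is norm separable. If $A$ is both 1-thin and 2-thin, then $\operatorname{cl}^*A$ is norm separable. Countably many elements of $X^*$ then separate its points, so it is weak* metrizable. By weak sequential completeness it lies in $X$, and so it is weakly compact.

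Since $D$ is not tame, there is therefore an $i$ for which $D$ is not a countable union of $i$-thin sets. Let $(z_m)$ be the terms spanning $G_i$. Write $D=\pi(Z_0)$, with $Z_0$ complete and separable and $\pi$ continuous. Remove from $Z_0$ every open set whose image is a countable union of $i$-thin sets. By the Lindelöf property, the image of the whole removed set is such a union. So the closed remainder $Z$ is nonempty, and none of its nonempty relatively open subsets has $i$-thin image. □

We identify $Y^*$ with $G^\perp\subset X^*$. Fix $B$ such that $\sum|c_m|\le B\|\sum c_mz_m\|$ for all $c\in\ell_1$. For each clopen $I\subset\Gamma$, the Hahn–Banach theorem gives $\chi_I\in X^*$ with

$$\|\chi_I\|\le B,\qquad\langle\chi_I,z_m\rangle=1_I(\hat m)\quad\text{for all }m.$$

LEMMA 4.2. *There are points $\xi_m\in X^{**}$, functionals $\psi_m\in G^\perp$ $(m\ge0)$, and a countable set $N\subset G^\perp$ with the following properties, where $\delta_0:=\xi_0$ and $\delta_m:=\xi_m-\xi_{p(m)}$.*

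(i) *$\|\xi_m-\xi_0\|\le1/(4B)$, and along each branch $\xi_m$ converges in norm to a point of $D$.*

(ii) *If $c\in\ell_1$ and $\sum c_mq\xi_m\in Y$, then $c=0$.*

(iii) *$\langle\psi_m,\delta_j\rangle$ is $1$ if $j=m$, and $0$ otherwise.*

(iv) *$N$ separates the points of the closed span of $Y$ and the $q\xi_m$, and $\sum_j|\langle e,\delta_j\rangle|\,\|\psi_j\|<\infty$ for each $e\in N$.*

(v) *$\sum_{j>n}|\langle\chi_I,\delta_j\rangle|\,\|\psi_j\|\le1$ whenever $I\in\mathcal A_n$.*

*Proof.* Let $y_1,y_2,\dots$ be dense in $Y$. We choose inductively nonempty open sets $O_m\subset Z$, points $\xi_m\in\operatorname{cl}^*\pi(O_m)$, functionals $b_m\in G^\perp$, and numbers $L_m\ge\|b_m\|$, keeping the $q\xi_m$ linearly independent modulo $Y$.

To begin, take $\operatorname{diam}\pi(O_0)\le1/(4B)$ and use Lemma 4.1(ii) to find $\xi_0$ with $q\xi_0\notin Y$. Choose $b_0$ with $\langle b_0,\xi_0\rangle=1$, and put $L_0:=\|b_0\|$.

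At step $m\ge1$, put

$$\epsilon_m:=\min\Big\{\operatorname{dist}\Big(\sum_{j<m}c_jq\xi_j,\,Y\Big)\ \Big|\ \max_{j<m}|c_j|=1\Big\},\qquad L_m:=13/\epsilon_m.$$

The numbers $\epsilon_m$ are positive and nonincreasing. Choose $\theta_m$ with

$$0<\theta_m\le\epsilon_m/8,\qquad L_m\theta_m\le2^{-m-1}\min\{1,L_0,\dots,L_{m-1}\}.\tag{4.3}$$

Choose a finite subset $N_m$ of the unit ball of $G^\perp$ such that $\max_{e\in N_m}|\langle e,w\rangle|\ge\|w\|/2$ for all $w$ in the span of $y_1,\dots,y_m,q\xi_0,\dots,q\xi_{m-1}$. Form the finite set

$$\Lambda_m:=N_1\cup\dots\cup N_m\cup\{b_0,\dots,b_{m-1}\}\cup\{\chi_I\mid I\in\mathcal A_{m-1}\}.$$

Since $\xi_{p(m)}\in\operatorname{cl}^*\pi(O_{p(m)})$, the points $s\in O_{p(m)}$ satisfying $|\langle e,\pi(s)-\xi_{p(m)}\rangle|<\theta_m$ for all $e\in\Lambda_m$ form a nonempty open set. Choose $O_m$ with closure inside this set, with $\operatorname{diam}O_m\le2^{-m}$ and $\operatorname{diam}\pi(O_m)\le2^{-m}\epsilon_m$. By Lemma 4.1(ii) there is $\xi_m\in\operatorname{cl}^*\pi(O_m)$ with $q\xi_m\notin Y+\operatorname{span}\{q\xi_j\mid j<m\}$. Weak* closure preserves diameters, so

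$$|\langle e,\delta_m\rangle|\le\theta_m\quad(e\in\Lambda_m),\qquad\operatorname{dist}(q\xi_m,Y)\le\epsilon_m/2.\tag{4.4}$$

As $\operatorname{dist}(q\xi_{p(m)},Y)\ge\epsilon_m$, it follows that $\|q\delta_m\|\ge\epsilon_m/2$.

Let $w\in\operatorname{span}\{q\xi_j\mid j<m\}$ and $r:=\|q\delta_m-w\|$. Then $r\ge\epsilon_m/2-\|w\|$, and testing against $N_m$ gives $r\ge\|w\|/2-\theta_m$. Hence $3r\ge\epsilon_m/2-2\theta_m$, so $r\ge\epsilon_m/12$. Helly's lemma says that a functional on a finite-dimensional subspace of $Y^{**}$ is induced by an element of $Y^*$, with an arbitrarily small increase in norm. Thus there is $b_m\in G^\perp$ with $\|b_m\|\le L_m$, $\langle b_m,\delta_m\rangle=1$, and $\langle b_m,\xi_j\rangle=0$ for $j<m$. This completes the induction.

Every $\xi_m$ lies in $\operatorname{cl}^*\pi(O_0)$. Along a branch the sets $O_m$ shrink to a point $s\in Z$, and $\|\xi_m-\pi(s)\|\le\operatorname{diam}\pi(O_m)\to0$. This proves (i).

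If $c$ is as in (ii), then (4.4) gives

$$\epsilon_m\max_{j<m}|c_j|\le\operatorname{dist}\Big(\sum_{j\ge m}c_jq\xi_j,\,Y\Big)\le\epsilon_m\sum_{j\ge m}|c_j|.$$

Dividing by $\epsilon_m$ and letting $m\to\infty$ shows that $c=0$.

For (iii), consider the space of sequences with norm $\sum_jL_j|c_j|$, and on it the operator $(Ac)_j:=\sum_{i<j}c_i\langle b_i,\delta_j\rangle$. By (4.3) and (4.4), $\|A\|\le1/2$. Let $c$ be the image of the $m$th unit vector under $(\mathrm{Id}+A)^{-1}$, and put $\psi_m:=\sum_ic_ib_i$. Then $\langle\psi_m,\delta_j\rangle=c_j+(Ac)_j$, which gives (iii), and $\|\psi_m\|\le2L_m$.

It follows that $|\langle e,\delta_j\rangle|\,\|\psi_j\|\le2^{-j}$ for all $e\in\Lambda_j$. This gives (v) and, with $N:=\bigcup_mN_m$, the summability in (iv). Finally, $\sup_{e\in N}|\langle e,w\rangle|\ge\|w\|/2$ on a dense subset of the closed span in (iv), and hence on all of it. □

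Define $\xi(\hat m):=\xi_m$, and for a branch $\kappa$ let $\xi(\kappa)\in D$ be the limit in (i). In both cases $\xi(\kappa)=\sum_j\kappa_j\delta_j$, so $\langle\psi_m,\xi(\kappa)\rangle=\kappa_m$.

For clopen $I$, expand $1_I$ as a finite combination of the coordinates $\kappa_m$, and let $\psi_I$ be the same combination of the $\psi_m$. Then $I\mapsto\psi_I$ is finitely additive and $\langle\psi_I,\xi(\kappa)\rangle=1_I(\kappa)$.

If $e\in N$ or $e=\chi_I$, then by (iv) and (v) we may define

$$e':=e-\sum_j\langle e,\delta_j\rangle\psi_j.$$

This functional annihilates every $\delta_j$, hence every $\xi(\kappa)$, and agrees with $e$ on $G$. Our moment functions are the countably many functionals

$$e'\quad(e\in N),\qquad a_I:=\psi_I+\chi_I'\quad(I\text{ clopen}).$$

Our unknowns are $x(\kappa):=\xi(\kappa)$ for branches $\kappa$, and $x(\hat m):=z_m$. They all lie in $D$, and for every $\kappa\in\Gamma$,

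$$\langle e',x(\kappa)\rangle=0\quad(e\in N),\qquad\langle a_I,x(\kappa)\rangle=1_I(\kappa).\tag{4.5}$$

So these moments cannot distinguish $z_m$ from the point $\xi_m$ of the bidual. Nevertheless they distinguish all points of $X$.

LEMMA 4.6. *The functionals $e'$ $(e\in N)$ and $a_I$ $(I$ clopen$)$ form a total family.*

*Proof.* Suppose they all annihilate $v\in X$, and put $\nu(I):=\langle\psi_I,v\rangle$. We first show that this finitely additive set function has bounded variation. Let

$$\sigma_n:=\sum_{j\le n}|\nu(\Gamma_j^n)|,\qquad w_n:=\sum_{j\le n}\nu(\Gamma_j^n)\xi_j=\sum_{i\le n}\langle\psi_i,v\rangle\delta_i.$$

The last equality holds because $\xi_j=\sum_{i\in\hat j}\delta_i$, and $\{\kappa\mid\kappa_i=1\}$ is the union of those $\Gamma_j^n$ with $i\in\hat j$. By Lemma 4.2(i), $\|w_n\|\le|\nu(\Gamma)|\,\|\xi_0\|+\sigma_n/(4B)$.

For $I\in\mathcal A_n$, the equation $\langle a_I,v\rangle=0$ reads

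$$\nu(I)=\langle\chi_I,w_n-v\rangle+\sum_{j>n}\langle\chi_I,\delta_j\rangle\langle\psi_j,v\rangle.$$

By Lemma 4.2(v), $|\nu(I)|\le\gamma+\sigma_n/4$, where $\gamma:=(B+1)\|v\|+B|\nu(\Gamma)|\,\|\xi_0\|$. Apply this to the union of the sets $\Gamma_j^n$ on which $\nu$ is positive, and to its complement. We obtain $\sigma_n\le2\gamma+\sigma_n/2$, so $\sigma_n\le4\gamma$. By the Riesz representation theorem, $\nu$ extends to a finite signed Borel measure on $\Gamma$.

The map $\xi(\cdot)$ is the pointwise norm limit of the uniformly bounded simple maps $\sum_{j\le n}1_{\Gamma_j^n}\xi_j$. It is therefore Bochner integrable, and

$$w_n\to w:=\int\xi(\kappa)\,d\nu(\kappa)=y+\sum_m\nu(\{\hat m\})\xi_m,$$

where $y$, the integral over the branches, lies in $X$. For $e\in N$, the equation $\langle e',v\rangle=0$ says that $\langle e,v\rangle=\lim_n\langle e,w_n\rangle=\langle e,w\rangle$. Hence $qv=qw$ by Lemma 4.2(iv). Now Lemma 4.2(ii) shows that $\nu(\{\hat m\})=0$ for every $m$.

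Thus $w\in X$ and $v-w\in G$, say $v=w+\sum c_mz_m$ with $c\in\ell_1$. Applying $a_I$ gives

$$\nu(I)+\sum_{\hat m\in I}c_m=0$$

for every clopen $I$, and therefore for every Borel set $I$. Taking $I=\{\hat m\}$ gives $c_m=0$. Hence $\nu=0$ and $v=0$. □

THEOREM 4.7. *Let $X$ be a separable, weakly sequentially complete Banach space, and let $D\subset X$ be analytic. The following are equivalent.*

(i) *$D$ lies in the domain of a strongly rotund function.*

(ii) *For each total sequence $(a_i)$ there are maps $M_n:\mathbb R^n\to X$ such that $M_n(\langle a_1,\bar x\rangle,\dots,\langle a_n,\bar x\rangle)\to\bar x$ in norm for every $\bar x\in D$.*

*Moreover, if* (i) *fails and $\Omega$ is any metric space containing $X$ as a subset, then there is a total sequence for which no maps $M_n:\mathbb R^n\to\Omega$ give convergence to $\bar x$ in $\Omega$ for every $\bar x\in D$.*

*Proof.* By (A), solving $(P_n)$ shows that (i) implies (ii). It remains to prove the last assertion.

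If (i) fails, then $D$ is not tame by Lemma 2.1. Let $(a_i)$ enumerate the family in Lemma 4.6, and suppose suitable maps $M_n$ exist. By (4.5), the first $n$ moments of $x(\kappa)$ are locally constant in $\kappa$. So the $n$th estimate is locally constant too, whatever $M_n$ may be.

Thus $x(\cdot)$ is a pointwise limit of continuous maps from $\Gamma$ into a separable subset of $\Omega$. By Baire's theorem on such limits [9, Thm. 24.14], its points of continuity are dense in $\Gamma$. If $\kappa$ is one of them, then approaching $\kappa$ by points $\hat m$ with $m\to\infty$ shows that $x(\kappa)$ is a cluster point of $(z_m)$ in $\Omega$. But there is at most one such cluster point, and $x(\cdot)$ is injective by (4.5). So there is at most one point of continuity, which is a contradiction. □

*Note.* The removal of small open sets in Lemma 4.1 and the tree of sets $O_m$ follow the pattern of the Hurewicz-type dichotomies of Kechris and Saint-Raymond for $\sigma$-compactness [9, §21.F]. The choice of $N_m$ is Mazur's device for selecting basic sequences. Making a total family confuse points of $X$ with points of $X^{**}$ is the classical source of nonnorming subspaces [7], [10].

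## 5. Densities, and the role of the hypotheses.

Since $L_1[0,1]$ is separable and weakly sequentially complete, Theorem 4.7 and Lemma 2.2 give the following alternative.

COROLLARY 5.1. *For an analytic set $D\subset L_1[0,1]$, exactly one of the following holds.*

(a) *There is a prior whose entropy $\phi$ makes $I_\phi$ strongly rotund and finite on $D$. The best entropy estimates then converge in norm to each $\bar x\in D$, for every total sequence in $L_\infty$.*

(b) *There is a total sequence in $L_\infty$ such that, for any maps $M_n:\mathbb R^n\to L_1$, the estimates formed from the exact moments of some $\bar x\in D$ fail to converge to $\bar x$, even in measure.*

*Example.* The nonincreasing probability densities on $[0,1]$ form a closed, bounded, convex set. It is not weakly compact, since it contains each $n1_{[0,1/n]}$. By Lemma 2.3, alternative (b) holds for this class, and for each analytic subclass that is not meager in it. Similarly, by Theorem 3.4, any method in the sense of §3 recovers only a meager subset of the probability densities.

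Among separable spaces, weak sequential completeness is exactly the condition under which the equivalence in Theorem 4.7 holds.

THEOREM 5.2. *Suppose the Banach space $X$ is not weakly sequentially complete. Then some closed, bounded, convex set $D\subset X$ satisfies condition* (ii) *of Theorem* 4.7 *but not condition* (i).

*Proof.* Choose a sequence $(y_k)$ in $X$ converging weak* to some $\eta\in X^{**}\setminus X$. The set $\Delta:=\{t\in\ell_1\mid t\ge0,\ \sum t_k\le1\}$ is compact and metrizable under coordinatewise convergence. The affine map

$$Jt:=\eta+\sum_kt_k(y_k-\eta)$$

is continuous from $\Delta$ to the weak* topology. So $D:=X\cap J\Delta$ is closed, bounded, and convex. It contains each $y_k$, so it is not weakly compact, and (i) fails by Lemmas 2.1 and 2.3.

Fix a total sequence $(a_i)$. At most one $v\in X$ has the same moments as $\eta$. If there is one, choose $b\in X^*$ with $\langle b,\eta-v\rangle=1$, and otherwise put $b:=0$. Given the first $n$ moments of $\bar x\in D$, let $t^n$ minimize $\langle b,Jt\rangle$ over those $t\in\Delta$ for which $Jt$ has these moments. Our estimate is $\sum_kt_k^ny_k$.

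Let $t$ be the limit of a coordinatewise convergent subsequence of $(t^n)$. Then $Jt$ has all the moments of $\bar x$, and $\langle b,Jt\rangle\le\langle b,\bar x\rangle$. Write $Jt=u+s\eta$, where $u:=\sum t_ky_k$ and $s:=1-\sum t_k$. If $s>0$, then $v=(\bar x-u)/s$ has the moments of $\eta$, and $\langle b,Jt-\bar x\rangle=s>0$, which is a contradiction. So $s=0$, and $u=\bar x$ by totality.

Since $\sum t_k=1$, the subsequence converges to $t$ in $\ell_1$ norm, so the corresponding estimates converge to $\bar x$ in norm. Every subsequence of $(t^n)$ has a further subsequence of this kind, and (ii) follows. □

*Note.* Under the continuum hypothesis, analyticity cannot be dropped from Theorem 4.7. Let $X$ be separable and nonreflexive, and list its weakly compact sets as $K_\alpha$ and its nonzero continuous linear functionals as $a_\alpha$, for $\alpha<\omega_1$. By Baire category we can choose $x_\alpha$ outside $\bigcup_{\beta\le\alpha}K_\beta$, with $\langle a_\beta,x_\alpha\rangle\ne\langle a_\beta,x_\gamma\rangle$ for all $\beta\le\alpha$ and $\gamma<\alpha$.

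The uncountable set $D:=\{x_\alpha\}$ meets each weakly compact set in a countable set, so it is not tame. Yet the exact value of any one nonzero functional leaves only countably many candidates in $D$. Enumerating them, and always reporting the first that fits the data, eventually gives $\bar x$ exactly. The same example shows the role of the tolerances in Theorem 3.4, where nothing is assumed about the class.
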